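\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\DeclareMathOperator{\tr}{trace}

\title{Reformulating Robust Quadratic Constraints without Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Marandi, Ben-Tal, den Hertog, and Melenberg on convex quadratic and conic quadratic constraints with an uncertain positive semi-definite matrix. The theorem replaces the robust counterpart by one support function inequality and one linear matrix inequality, and its original proof obtains the additional variables from Fenchel duality. We write these variables down instead. The matrix variable is a multiple of $yy^T$, where $y$ is the decision vector, and in the conic case the multiple is read off from a minimizer of a quadratic polynomial over the uncertainty set. No conjugate function and no duality, separation, or minimax theorem is used, and the Slater condition is not needed. We also determine which of the remaining assumptions are essential, and recover the inner and outer approximations of the same authors.
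\end{abstract}

\section{Introduction}

When the data of a constraint are known only to lie in an uncertainty set, Robust Optimization asks for a decision that is feasible for every element of that set. The resulting robust counterpart (RC) consists of infinitely many inequalities, and one wants to describe it by a finite convex system. This paper concerns the RCs
\begin{subequations}\label{eq:rc}
\begin{align}
y^TA(\Delta)y+b(\Delta)^Ty+c&\le 0,\qquad\forall\Delta\in\Z,\label{eq:quad}\\
\sqrt{y^TA(\Delta)y}+b(\Delta)^Ty+c&\le 0,\qquad\forall\Delta\in\Z.\label{eq:conic}
\end{align}
\end{subequations}
Here $y\in\R^n$ is the decision, $\Z$ is a set of matrices, $A(\cdot)$ and $b(\cdot)$ are affine, and $A(\Delta)$ is positive semi-definite on $\Z$. For instance, \eqref{eq:quad} bounds a mean-variance criterion of a portfolio with uncertain moments, and \eqref{eq:conic} bounds a mean-standard deviation criterion.

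Several special cases have a long history. The authors of \cite{LB} compute the worst-case variance of a portfolio by semi-definite optimization. The authors of \cite{EOO} do the same for the worst-case Value-at-Risk; up to scaling, the linear matrix inequality used below for \eqref{eq:conic} already appears in their work, where it comes from semi-definite duality. In \cite{GI}, the matrix is an uncertain combination of given positive semi-definite matrices. General constraints that are concave in the uncertain parameter are treated by means of conjugate functions and duality in \cite{BHV}, \cite{GH}, and \cite{ZKW}.

The closest work is that of Marandi, Ben-Tal, den Hertog, and Melenberg \cite{MBHM}. Their main result, Theorem 1 there, reformulates both constraints in \eqref{eq:rc} exactly, in terms of the support function of a general convex compact $\Z$. Their proof follows the method of \cite{BHV}. It applies the Fenchel duality theorem in a space of matrices, with a Slater point as the constraint qualification, and then needs two concave conjugates over the semi-definite cone. The one for the square root is obtained by analogy with Section 3.4 of \cite{GH}. The Schur Complement Lemma and an attainment argument finish the proof. We are not aware of an earlier proof that avoids duality.

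We make three contributions. First, and mainly, we prove the theorem directly. The only tools are the decomposition of a positive semi-definite matrix into rank-one terms, the Cauchy--Schwarz and arithmetic-geometric mean inequalities, and the existence of a minimum on a compact set. Three of the four implications in the theorem turn out to be immediate. For the fourth, we square \eqref{eq:conic} and look at a scenario in which the squared inequality has the least slack.

Second, we identify the role of each assumption. The Slater condition and compactness can be dropped altogether. Convexity of $\Z$ and positive definiteness in one scenario matter only for \eqref{eq:conic}, where neither can simply be omitted.

Third, we show that the same proof yields the inner and outer approximations of \cite{MBHM} for constraints that are convex in $\Delta$.

Section \ref{sec:prelim} fixes the notation. Section \ref{sec:main} contains the theorem and its complete proof, followed by a discussion of the assumptions and by examples. Section \ref{sec:approx} treats the approximations. Appendix \ref{app} proves the extension to noncompact sets, on which nothing else depends.

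\section{Preliminaries}\label{sec:prelim}

We call $A\in\R^{n\times n}$ positive semi-definite (PSD) if $x^TAx\ge0$ for all $x\in\R^n$, and positive definite if the inequality is strict for $x\ne0$. These terms do not presuppose symmetry, so symmetric and nonsymmetric $A(\Delta)$ are both covered. We write $M\succeq0$ if $M$ is symmetric and PSD. The Euclidean norm is $\|\cdot\|_2$, the spectral norm is $\|\cdot\|_{2,2}$, and $I_n$ is the identity matrix.

\begin{definition}
The support function of a nonempty set $\Z\subseteq\R^{m\times n}$ is
$$\delta^*_\Z(U):=\sup_{\Delta\in\Z}\tr(\Delta U^T),\qquad U\in\R^{m\times n}.$$
\end{definition}

Being a supremum of linear functions, $\delta^*_\Z$ is convex. Hence the systems in the next section are convex jointly in all their variables.

\section{Exact reformulation of quadratic constraints that are concave in the uncertain parameters}\label{sec:main}

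Let $\bar A\in\R^{n\times n}$, $a,\bar b\in\R^n$, and $c\in\R$. Throughout this section,
$$A(\Delta)=\bar A+\Delta,\qquad b(\Delta)=\bar b+\Delta a,$$
and we abbreviate
$$L(y,W):=\tr(\bar AW)+\bar b^Ty+c+\delta^*_\Z(W+ya^T).$$
The following is Theorem 1 of \cite{MBHM}, except that $\Z$ need not be given by constraints and $\bar\Delta$ need not be a Slater point.

\begin{theorem}\label{th:main}
Let $\Z\subset\R^{n\times n}$ be convex and compact. Suppose that $A(\Delta)$ is PSD for every $\Delta\in\Z$, and that $A(\bar\Delta)$ is positive definite for some $\bar\Delta\in\Z$. Then, for every $y\in\R^n$:
\begin{enumerate}[(I)]
\item \eqref{eq:quad} holds if and only if there is a $W\in\R^{n\times n}$ with
\begin{equation}\label{eq:sysI}
L(y,W)\le0,\qquad\begin{bmatrix}W&y\\y^T&1\end{bmatrix}\succeq0.
\end{equation}
\item \eqref{eq:conic} holds if and only if there are $W\in\R^{n\times n}$ and $\eta\in\R$ with
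\begin{equation}\label{eq:sysII}
L(y,W)+\frac\eta4\le0,\qquad\begin{bmatrix}W&y\\y^T&\eta\end{bmatrix}\succeq0.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $y$ and define the affine functions
$$q(\Delta):=y^TA(\Delta)y,\qquad r(\Delta):=-b(\Delta)^Ty-c.$$
Then \eqref{eq:quad} says that $q\le r$ on $\Z$, and \eqref{eq:conic} says that $\sqrt q\le r$ on $\Z$. For symmetric $W$ we have $\tr\big(\Delta(W+ya^T)^T\big)=\tr(\Delta W)+(\Delta a)^Ty$, so
\begin{equation}\label{eq:L}
L(y,W)=\sup_{\Delta\in\Z}\big\{\tr(A(\Delta)W)-r(\Delta)\big\}.
\end{equation}

\emph{``If'' in (I) and (II).} Let \eqref{eq:sysI} or \eqref{eq:sysII} hold, and set $\eta=1$ in the first case. Fix $\Delta\in\Z$ and write the symmetric part of $A(\Delta)$ as $\sum_kx_kx_k^T$. The Cauchy--Schwarz inequality for the PSD block matrix and the vectors $(x_k,0)$, $(0,1)$ gives $(x_k^Ty)^2\le\eta\,x_k^TWx_k$. Summing over $k$,
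\begin{equation}\label{eq:cs}
q(\Delta)\le\eta\tau,\qquad\text{where }\tau:=\tr(A(\Delta)W)=\sum_kx_k^TWx_k\ge0.
\end{equation}
By \eqref{eq:L}, we get $q(\Delta)\le\tau\le r(\Delta)$ in (I). Since $\eta\ge0$, we get $\sqrt{q(\Delta)}\le\sqrt{\eta\tau}\le\tau+\eta/4\le r(\Delta)$ in (II).

\emph{``Only if'' in (I).} Take $W=yy^T$. The block matrix is $\binom y1\binom y1^T\succeq0$, and \eqref{eq:L} gives $L(y,W)=\sup_\Z(q-r)\le0$.

\emph{``Only if'' in (II).} We have $r\ge0$ and $r^2-q\ge0$ on $\Z$. If $y=0$, take $W=0$ and $\eta=0$. Otherwise, let $\Delta^*$ minimize $r^2-q$ over $\Z$, and put $s:=r(\Delta^*)\ge0$. For $\Delta\in\Z$ and $t\in[0,1]$, moving from $\Delta^*$ to $\Delta^*+t(\Delta-\Delta^*)\in\Z$ changes $r^2-q$ by
$$t\,\big[\,2s\,(r(\Delta)-s)-q(\Delta)+q(\Delta^*)\,\big]+t^2\,(r(\Delta)-s)^2\ \ge\ 0.$$
Dividing by $t$ and letting $t\downarrow0$ shows that the bracket is nonnegative. As $q(\Delta^*)\le s^2$, this gives
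\begin{equation}\label{eq:key}
q(\Delta)+s^2\le2s\,r(\Delta),\qquad\forall\Delta\in\Z.
\end{equation}
Since $q(\bar\Delta)>0$, \eqref{eq:key} rules out $s=0$. Take $\eta=2s$ and $W=yy^T/\eta$. The block matrix is $\frac1\eta\binom y\eta\binom y\eta^T\succeq0$, and \eqref{eq:key} divided by $\eta$ reads $\tr(A(\Delta)W)+\eta/4\le r(\Delta)$. By \eqref{eq:L}, this is \eqref{eq:sysII}.
\end{proof}

\begin{remark}
The individual steps are classical. Part (I) is the matrix analogue of the monotonicity argument that \cite{MBHM} uses, in its Example 1, for nonnegative vector uncertainty. The sign of the bracket is the first-order optimality condition \cite[Section 4.2.3]{BV}, derived as in the usual treatment of the nearest point of a convex set. The term $\eta/4$ reflects the familiar formula $\sqrt q=\inf_{\eta>0}\{q/\eta+\eta/4\}$.

The real content of (II) is that a single $\eta$ serves all scenarios. One could get this from a minimax theorem, followed by a proof that the infimum over $\eta>0$ is attained. One could also linearize $\sqrt q-r$ at a worst-case scenario, after proving that the square root is differentiable there. Minimizing the polynomial $r^2-q$ makes both detours unnecessary.
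\end{remark}

We now turn to the assumptions. Only the last paragraph of the proof uses convexity, compactness, or $\bar\Delta$. Thus part (I) and the ``if'' direction of part (II) hold for every nonempty set $\Z$ on which $A(\Delta)$ is PSD, and so does the ``only if'' direction of (II) for $y=0$. The next proposition settles the remaining case for all convex sets, with $q$ and $r$ as in the proof.

\begin{proposition}\label{prop}
Let $\Z\subseteq\R^{n\times n}$ be nonempty and convex, not necessarily closed or bounded, and let $A(\Delta)$ be PSD for every $\Delta\in\Z$. Let $y\ne0$ satisfy \eqref{eq:conic}. Then \eqref{eq:sysII} has no solution $(W,\eta)$ if and only if $q\equiv0$ on $\Z$ and $\inf_\Z r=0$. In particular, Theorem \ref{th:main} holds without compactness.
\end{proposition}
\begin{proof}
See Appendix \ref{app}.
\end{proof}

\subsection*{Illustrative examples}

In all three examples $n=1$, $y=1$, and $\bar A=\bar b=0$, so that $q(\Delta)=\Delta$ and $r(\Delta)=-a\Delta-c$. The first shows that $\Delta^*$ need not be a worst-case scenario, and that $A(\Delta^*)$ may be singular.

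\begin{example}
Let $\Z=[0,4]$, $a=-\frac12$, and $c=-1$. Constraint \eqref{eq:conic} is $\sqrt\Delta-\Delta/2-1\le0$, and its worst case is $\Delta=1$. The polynomial $r^2-q=1+\Delta^2/4$ is minimal at $\Delta^*=0$. The proof gives $\eta=2$ and $W=\frac12$, and indeed $L(y,W)+\eta/4=-\frac12$.\hfill$\square$
\end{example}

The other two show that part (II) can fail without positive definiteness or without convexity.

\begin{example}
Let $\Z=\{0\}$ and $a=c=0$. Then \eqref{eq:conic} holds. However, the first inequality in \eqref{eq:sysII} requires $\eta\le0$, while the second requires $\eta>0$.\hfill$\square$
\end{example}

\begin{example}
Let $\Z=\{1,4\}$, $a=-\frac13$, and $c=-\frac23$. Constraint \eqref{eq:conic} is $\sqrt\Delta\le(\Delta+2)/3$, which holds at both points of $\Z$. The interval $[1,4]$ has the same support function as $\Z$, so a solution of \eqref{eq:sysII} would imply this inequality on the whole interval. It fails at $\Delta=\frac94$, since $\frac32>\frac{17}{12}$.\hfill$\square$
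\end{example}

\section{Inner and outer approximations of quadratic constraints that are convex in the uncertain parameters}\label{sec:approx}

The proof of Theorem \ref{th:main} uses only two facts about the form of $A(\cdot)$, $b(\cdot)$, and $L$: the first two are affine, and the third satisfies \eqref{eq:L}. This lets us apply it to the other class of constraints studied in \cite{MBHM}.

Let $\Z\subset\R^{m\times n}$ be convex and compact with $0\in\Z$, let $\bar A\in\R^{m\times n}$ have full column rank, and let $b(\Delta)=\bar b+D\Delta a$ with $D\in\R^{n\times m}$. Consider
\begin{subequations}
\begin{align}
\|(\bar A+\Delta)y\|_2^2+b(\Delta)^Ty+c&\le0,\qquad\forall\Delta\in\Z,\label{eq:hardquad}\\
\|(\bar A+\Delta)y\|_2+b(\Delta)^Ty+c&\le0,\qquad\forall\Delta\in\Z,\label{eq:hardconic}
\end{align}
\end{subequations}
and for $\omega\ge0$ put
$$L_\omega(y,W):=\tr\big((\bar A^T\bar A+\omega^2I_n)W\big)+\bar b^Ty+c+\delta^*_\Z(2\bar AW+D^Tya^T).$$

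\begin{corollary}[Theorems 2 and 3 of \cite{MBHM}]\leavevmode
\begin{enumerate}[(I)]
\item Suppose that $\|\Delta\|_{2,2}\le\Omega$ on $\Z$, and take $L=L_\Omega$. Then \eqref{eq:sysI} implies \eqref{eq:hardquad}, and \eqref{eq:sysII} implies \eqref{eq:hardconic}.
\item Suppose that $\bar A^T\bar A+2\bar A^T\Delta$ is PSD on $\Z$, and take $L=L_0$. Then \eqref{eq:hardquad} implies that \eqref{eq:sysI} has a solution $W$, and \eqref{eq:hardconic} implies that \eqref{eq:sysII} has a solution $(W,\eta)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $A_\omega(\Delta):=\bar A^T\bar A+2\bar A^T\Delta+\omega^2I_n$. For symmetric $W$,
$$\tr\big(\Delta(2\bar AW+D^Tya^T)^T\big)=\tr(2\bar A^T\Delta W)+(D\Delta a)^Ty,$$
so \eqref{eq:L} holds for $L_\omega$ and $A_\omega$. Moreover, for all $x\in\R^n$,
$$x^TA_\omega(\Delta)x=\|(\bar A+\Delta)x\|_2^2+\omega^2\|x\|_2^2-\|\Delta x\|_2^2.$$
(I) Here $x^TA_\Omega(\Delta)x\ge\|(\bar A+\Delta)x\|_2^2\ge0$. Apply the ``if'' directions to $A_\Omega$.\\
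(II) Here $0\le x^TA_0(\Delta)x\le\|(\bar A+\Delta)x\|_2^2$, and $A_0(0)=\bar A^T\bar A$ is positive definite. Apply the ``only if'' directions to $A_0$.
\end{proof}

\appendix
\section{Proof of Proposition \ref{prop}}\label{app}

Since $y\ne0$, every solution of \eqref{eq:sysII} has $\eta>0$. By \eqref{eq:L} and \eqref{eq:cs} it satisfies $q\le\eta(r-\eta/4)$ on $\Z$, which is \eqref{eq:key} with $s=\eta/2$. Conversely, if \eqref{eq:key} holds with $s>0$, then $\eta=2s$ and $W=yy^T/\eta$ solve \eqref{eq:sysII}. So we must decide whether some $s>0$ satisfies
$$p_s(\Delta):=s^2-2s\,r(\Delta)+q(\Delta)\le0,\qquad\forall\Delta\in\Z.$$
As a polynomial in $s$, $p_s$ has the real nonnegative roots $\alpha:=r-\sqrt{r^2-q}$ and $\beta:=r+\sqrt{r^2-q}$. The condition is therefore $\sup_\Z\alpha\le s\le\inf_\Z\beta$.

We claim that $\sup_\Z\alpha\le\inf_\Z\beta$. If not, there are $\Delta_1,\Delta_2\in\Z$ and $s$ with $\beta(\Delta_1)<s<\alpha(\Delta_2)$. The affine function $p_s(\cdot)$ is then positive at $\Delta_1$ and $\Delta_2$, and hence on the segment between them. Because $r(\Delta_1)<s<r(\Delta_2)$, we have $r=s$ at some point of this segment. At that point $p_s=q-r^2\le0$, a contradiction.

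Thus a suitable $s>0$ fails to exist exactly when $\inf_\Z\beta=0$. In that case $\alpha\equiv0$, so $q=\alpha\beta\equiv0$ and $\beta=2r$, whence $\inf_\Z r=0$. Conversely, $q\equiv0$ and $\inf_\Z r=0$ give $\inf_\Z\beta=0$. Finally, $q\equiv0$ is impossible if some $A(\bar\Delta)$ is positive definite.\qed

\end{document}
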